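# A Pickands type estimator that is sharp minimax under bounded selection bias in Hall's model

Claude

*Autonomous unpublished manuscript*

**Abstract** − Large observations are often recorded with a probability that depends on their size in an unknown way. We assume only that this probability varies by a factor at most $e^{\varepsilon}$, so the recorded data need not belong to any domain of attraction. We construct a Pickands type estimator whose three ranks are widely separated and chosen from the data. It is consistent for the extreme value index $\xi$ of the population, on every domain of attraction. Under a second order condition of Hall's type, it attains the exact local asymptotic minimax error for every real $\xi$, without knowledge of $\varepsilon$. For fixed $\varepsilon>0$, this error is $\varepsilon|\xi|/\ln n$ if $\xi\ne0$ and $8\varepsilon/\ln^2n$ if $\xi=0$. If the second order exponent is known, the estimator remains sharp when $\varepsilon\to0$ more slowly than the classical polynomial rate, and attains that rate when $\varepsilon$ is at most of its order. Under the same second order condition and for fixed $\varepsilon$, we also find the smallest asymptotic factor within which an exceedance probability $n^{-r}$, $r>1$, of the recorded law can be guaranteed. It is $e^{\varepsilon r}$ if $\xi>0$, $e^{\varepsilon(2r-1)^2}$ if $\xi=0$, and infinite if $\xi<0$.

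## 1 Introduction

Let $F$ be a distribution function, write $\bar F=1-F$, and put
$$Q_F(t)=\inf\{x:\bar F(x)\le e^{-t}\},\qquad \psi_\theta(t)=\int_0^te^{\theta z}\,dz .$$
The law $F$ belongs to the maximum domain of attraction with index $\xi\in\mathbb R$ if and only if, for some positive function $a$,
$$\lim_{t\to\infty}\frac{Q_F(t+u)-Q_F(t)}{a(t)}=\psi_\xi(u),\qquad u\in\mathbb R \tag{1}$$
(see [4], Theorem 1.1.6). Denote the ordered sample by $X_{1,n}\le\dots\le X_{n,n}$. Pickands [19] estimated $\xi$ by
$$\frac1{\ln2}\ln\frac{X_{n-k+1,n}-X_{n-2k+1,n}}{X_{n-2k+1,n}-X_{n-4k+1,n}} .$$
Gardes and Girard [12] pointed out that this formula ignores the most extreme observations. They proposed the root $\theta$ of
$$\frac{\psi_\theta(-\ln k')}{\psi_\theta(-\ln k)}\;\frac{X_{n-k+1,n}-X_{n,n}}{X_{n-k'+1,n}-X_{n,n}}=1,\qquad k=ck',\quad c>1.$$
In Hall's model [13] with second order exponent $\beta$, their estimator has an error of order $1/\ln n$ for $\xi>0$ and $1/\ln^2n$ for $\xi=0$. The optimal order is much smaller, namely $n^{-\beta/(2\beta+1)}$. See Hall and Welsh [14], Drees [8, 9] and, for unknown $\beta$, Carpentier and Kim [3].

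These optimality results require the sample to be representative of the tail. Suppose instead that a value $x$ is recorded with an unknown probability proportional to $\pi(x)$. The recorded values $X_1,\dots,X_n$ are then independent with law
$$dG=\frac{\pi\,dF}{\int\pi\,dF},\qquad e^{-\varepsilon}\le\pi\le1. \tag{2}$$
Nothing else is assumed about the measurable function $\pi$. Relation (1) may fail for $G$, and raising the threshold does not remove the bias. The difficulty is familiar in wealth surveys, where response depends on wealth (Vermeulen [21]).

We determine how well $\xi$ and quantiles far beyond the sample can be estimated from such data, when $F$ follows Hall's model and $\varepsilon$ stays bounded. For fixed $\varepsilon>0$, the two logarithmic rates of [12] turn out to be the minimax rates, and the first also holds for $\xi<0$. We obtain the exact constants, the transition between the two rates, and the return to the classical rate as $\varepsilon\to0$. The extreme observations are indispensable: an optimal estimator must use ranks extending from $n^{o(1)}$ to $n^{1-o(1)}$.

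Model (2) was used by Aronow and Lee [1] to bound a population mean. Ma et al. [17] developed a minimax theory for means under missingness of this kind. They showed that a Gaussian mean remains estimable, at a logarithmic rate, because the tails of $G$ are controlled by those of $F$. Their work is the closest to ours in principle. In extreme value theory, structured forms of incompleteness have been studied, such as independent censoring [11] and the loss of the largest values [23]. For $\xi>0$, estimators based on two distant ranks are due to de Haan and Resnick [5] and Bacro and Brito [2]. Meerschaert and Scheffler [18] also accept a logarithmic rate in return for robustness. Three-point estimators with general fixed rank ratios were studied by Yun [22], and probabilities of order $n^{-r}$ by de Valk [6]. We know of no earlier minimax result for the extreme value index under (2).

Three classical ideas are used below: two-point lower bounds [7], Chebyshev alternation for extrapolation [15], and Lepski's selection method [16, 10].

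Section 2 constructs the estimator. The results are stated in Section 3 and proved in Section 4. The lemmas are proved in the Appendix.

## 2 Estimation of the extreme value index

We call $t\mapsto\mu+\sigma\psi_\theta(t)$, with $\sigma>0$ and $t\in\mathbb R$, a *GP function* with index $\theta$. On $t>0$, these are the functions $Q_F$ of the generalized Pareto laws. A shift of $t$ changes only $\mu$ and $\sigma$.

For $0\le t\le\ln n$, put $Y(t)=X_{n-\lceil ne^{-t}\rceil+1,n}$. For $s<t<T$, let $\hat\xi(s,t,T)$ be the root $\theta$ of
$$\frac{\psi_\theta(T-t)}{\psi_{-\theta}(t-s)}=\frac{Y(T)-Y(t)}{Y(t)-Y(s)}, \tag{3}$$
with the value $0$ if a spacing vanishes. The left side increases from $0$ to $\infty$, so the root is unique. It is the index of the GP function interpolating $Y$ at $s,t,T$. Pickands' estimator has $T-t=t-s=\ln2$. That of [12] has $T=\ln n$ and $t-s=\ln c$.

Two lemmas explain where the middle point should be placed. Define, by continuity at $0$,
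$$D_\theta(t)=\int_0^t\psi_{-\theta}(z)\,dz=\frac{e^{-\theta t}-1+\theta t}{\theta^2},\qquad \kappa(h)=\frac h{1-e^{-h}},$$
$$\lambda(h)=\frac{\ln\kappa(h)}h,\qquad v(h)=\frac{\kappa(h)-1-\ln\kappa(h)}{h^2},\qquad V(\xi,L)=L^2v(\xi L).$$
In particular, $\lambda(0)=1/2$ and $v(0)=1/8$. We set $\lambda(+\infty)=0$ and $\lambda(-\infty)=1$.

**Lemma 1.** We have $0<\lambda(h)<1$, $\lambda(-h)=1-\lambda(h)$ and
$$D_h(-\lambda(h))=D_h(1-\lambda(h))=v(h)=v(-h).$$
As $h\to+\infty$, $\lambda(h)\to0$, $h\lambda(h)\to\infty$ and $hv(h)\to1$. Consequently,
$$V(\xi,L)\asymp\frac{L^2}{1+|\xi|L},\qquad V(\xi',L')\sim V(\xi,L)\ \text{ if }L'\sim L\text{ and }\xi'-\xi=o(|\xi|+1/L). \tag{4}$$

The sensitivity of (3) to errors in the three levels is measured by
$$W(\theta,u,w)=\frac{D_\theta(-u)/\psi_\theta(u)+D_\theta(w)/\psi_{-\theta}(w)}{1/\psi_\theta(u)+1/\psi_{-\theta}(w)} .$$

**Lemma 2.** Put $u=t-s$, $w=T-t$ and $d=\min(u,w)/2$, and let $0\le\gamma\le d$. Suppose that a GP function $Q$ with index $\xi$ satisfies
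$$Q(z-\gamma/2)\le Y(z)\le Q(z+\gamma/2) \tag{5}$$
for $z=s,t,T$. Then, with $b=(2\gamma/d)(|\xi|+2/d)$,
$$|\hat\xi(s,t,T)-\xi|\le\min\Big\{b,\ \frac{\gamma}{\inf W(\theta,u',w')}\Big\}.$$
The infimum is over $|\theta-\xi|\le b$, $|u'-u|\le\gamma$ and $|w'-w|\le\gamma$.

On an interval of length $L$, the choice $u=\lambda(\xi L)L$ gives $W(\xi,u,L-u)=V(\xi,L)$. The middle point is then near the lower end if $\xi>0$, central if $\xi=0$, and near the upper end if $\xi<0$.

We now define the estimator. Fix $\beta>0$ and put
$$\rho_n=n^{-\beta/(2\beta+1)},\qquad M=\ln(1/\rho_n),\qquad \bar m=\lfloor M-\sqrt M/4\rfloor .$$
For integers $1\le m\le\bar m$, let
$$s_m=\frac{M-m}\beta,\qquad T_m=\frac M\beta+2m,\qquad L_m=T_m-s_m=(2+1/\beta)m,\qquad \tau_m=\rho_ne^m .$$

1. Compute the explicit pilot estimator
$$\tilde\xi_m=\hat\xi(s_m,s_m+L_m/2,T_m)=\frac2{L_m}\ln\frac{Y(T_m)-Y(s_m+L_m/2)}{Y(s_m+L_m/2)-Y(s_m)} .$$
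2. Let $\lambda_m$ be the point of $[\frac1{2\sqrt m},1-\frac1{2\sqrt m}]$ nearest to $\lambda(\tilde\xi_mL_m)$. Put $t_m=s_m+\lambda_mL_m$ and $\xi_m^*=\hat\xi(s_m,t_m,T_m)$. Set $\hat\xi_m=\xi_m^*$ if $|\xi_m^*-\tilde\xi_m|\le m^{-1/2}$, and $\hat\xi_m=\tilde\xi_m$ otherwise.
3. Let $\hat m$ be the smallest $m\in\{1,\dots,\bar m\}$ such that
$$|\hat\xi_{l+1}-\hat\xi_l|\le\tau_le^{\sqrt l}\qquad\text{for all }m\le l<\bar m. \tag{6}$$

The estimator is $\hat\xi=\hat\xi_{\hat m}$. It is location and scale invariant, and it does not involve $\varepsilon$.

## 3 Main results

### 3.1 Asymptotic properties

Throughout, the sample is drawn from $G$, and $\xi$ is the index of $F$. Consistency needs no second order condition, and it allows selection probabilities that tend slowly to zero.

**Theorem 1.** Suppose that $F$ satisfies (1), that $G$ has the same right endpoint $x_F\le\infty$, and that $\ln\bar G(x)\sim\ln\bar F(x)$ as $x\uparrow x_F$. Then, for every choice of $\beta$, $\hat\xi\to\xi$ in probability. In particular, this holds under (2).

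The condition cannot be relaxed to allow a fixed power of $\bar F$. For a generalized Pareto law $F$ and $a>0$, the selection $\pi=\bar F^{a}$ produces exactly a generalized Pareto law with index $\xi/(1+a)$.

For rates we use a uniform version of Model A in [12]. Fix $A>0$. Let $\mathcal A(\xi)$ be the class of laws $F$ satisfying

**(H)** − $Q_F$ is locally absolutely continuous on $[A,\infty)$ and, for some $\sigma>0$,
$$|\ln(Q_F'(t)/\sigma)-\xi t|\le Ae^{-\beta t}\qquad\text{for almost all }t\ge A.$$

Let $\mathcal S_\varepsilon(F)$ be the set of laws of the form (2). Lower bounds are proved over this set. Upper bounds are proved over the larger set $\mathcal T_\varepsilon(F)$ of laws $G$ such that, for some constant $c$,
$$e^{c}\bar F\le\bar G\le e^{c+\varepsilon}\bar F\quad\text{on }\mathbb R. \tag{7}$$
We allow $\varepsilon$ to depend on $n$, and put
$$L=\ln\big(n\varepsilon^{2+1/\beta}\big),\qquad \Delta_n(\xi)=\frac{\varepsilon}{V(\xi,L)} .$$
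Note that $L\to\infty$ if and only if $\varepsilon/\rho_n\to\infty$. Define the local model
$$\mathcal N_n(\xi_0)=\{(\xi,F,G):\ |\xi-\xi_0|\le\Delta_n(\xi_0),\ F\in\mathcal A(\xi),\ G\in\mathcal S_\varepsilon(F)\}.$$
In the lower bounds, estimators may depend on $\varepsilon$, $A$, $\beta$ and the centre of the local model.

**Theorem 2.** Let $K>0$, $\eta\in(0,1)$ and $0\le\varepsilon=\varepsilon_n\le K$.

i) If $\varepsilon/\rho_n\to\infty$, then, uniformly in $|\xi|\le K$, $F\in\mathcal A(\xi)$ and $G\in\mathcal T_\varepsilon(F)$,
$$\mathrm P\big[|\hat\xi-\xi|>(1+\eta)\Delta_n(\xi)\big]\to0 .$$

ii) If $\varepsilon/\rho_n\to\infty$, then, for every bounded sequence $(\xi_n)$ and all estimators $\check\xi_n$,
$$\liminf_{n\to\infty}\ \sup_{\mathcal N_n(\xi_n)}\mathrm P\big[|\check\xi_n-\xi|>(1-\eta)\Delta_n(\xi)\big]\ge\frac12 .$$

iii) If $\varepsilon=O(\rho_n)$, then $\hat\xi-\xi=O_{\mathrm P}(\rho_n)$, with the same uniformity as in i). No estimator has error $o_{\mathrm P}(\rho_n)$ uniformly over $F\in\mathcal A(\xi)$ and $\xi$ in an open interval, even when $G=F$.

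**Remark 1.**

i) For fixed $\xi$, $\Delta_n(\xi)$ is equivalent to $\varepsilon|\xi|/L$ if $\xi\ne0$, and equals $8\varepsilon/L^2$ if $\xi=0$. The function $v$ describes the transition, which takes place when $\xi$ is of order $1/L$.

ii) If $\varepsilon>0$ is fixed, then $L\sim\ln n$ and $\beta$ need not be known. The proofs show that part i) of Theorems 2 and 3 remains true when the estimator is computed with any fixed positive exponent.

The next result shows that the attainable accuracy is governed by the logarithmic range of the ranks used.

**Proposition 1.** Fix $\varepsilon>0$ and $\xi_0\in\mathbb R$. Let $1\le j_n\le k_n\le n$ and $\ell_n-\ln(k_n/j_n)\to\infty$. For estimators that depend only on $X_{n-k_n+1,n},\dots,X_{n-j_n+1,n}$, Theorem 2 ii) holds with $\xi_n=\xi_0$ and with $L$ replaced by $\ell_n$.

If $k_n/j_n$ is bounded, as for Pickands' estimator, then $\ell_n$ may grow arbitrarily slowly, so uniform consistency is impossible. Attaining the bound of Theorem 2 i) requires $j_n=n^{o(1)}$ and $k_n=n^{1-o(1)}$.

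The logarithmic order also persists when the population and the selection do not change with $n$.

**Proposition 2.** Fix $\varepsilon>0$, $0<c<1/2$ and an open interval $I$ not containing $0$. For all estimators $\check\xi_n$, there exist a generalized Pareto law $F$ with index $\xi\in I$ and a law $G\in\mathcal S_\varepsilon(F)$ such that
$$\limsup_{n\to\infty}\mathrm P\big[|\check\xi_n-\xi|>c\,\varepsilon|\xi|/\ln n\big]\ge\frac12 .$$

### 3.2 Extreme quantiles

Fix $r>1$. To estimate the level exceeded with probability $n^{-r}$, we extrapolate the GP function fitted on the widest interval. With $m=\bar m$, put
$$\hat Q(t)=Y(t_m)+\big(Y(T_m)-Y(t_m)\big)\frac{\psi_{\xi_m^*}(t-t_m)}{\psi_{\xi_m^*}(T_m-t_m)},\qquad \hat x=\hat Q(r\ln n).$$
The error of a proposed level $x$ is measured on the probability scale:
$$\mathcal E_G(x)=|\ln(n^r\bar G(x))|,\qquad \mathcal E_F(x)=|\ln(n^r\bar F(x))|,$$
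where $|\ln0|=\infty$. Define
$$\Phi(h,r)=\frac{D_h(r-\lambda(h))}{v(h)}\quad(h\in\mathbb R),\qquad \Phi(+\infty,r)=r,\qquad\Phi(-\infty,r)=\infty .$$
In particular, $\Phi(0,r)=(2r-1)^2$.

**Theorem 3.** Fix $\varepsilon>0$ and $r>1$. Let $(\xi_n)$ be bounded, with $\xi_n\ln n\to h\in[-\infty,+\infty]$.

i) If $h>-\infty$, then for every $\chi>\varepsilon\Phi(h,r)$,
$$\sup_{\mathcal N_n(\xi_n)}\mathrm P\big[\max\{\mathcal E_F(\hat x),\mathcal E_G(\hat x)\}>\chi\big]\to0 .$$
This remains true with $\mathcal T_\varepsilon(F)$ in place of $\mathcal S_\varepsilon(F)$.

ii) For every $h$, every $0<\chi<\varepsilon\Phi(h,r)$ and all estimators $\check x_n$,
$$\liminf_{n\to\infty}\ \sup_{\mathcal N_n(\xi_n)}\mathrm P\big[\mathcal E_G(\check x_n)>\chi\big]\ge\frac12 .$$
The same holds for $\mathcal E_F$ if $h$ is infinite, or if $A$ is large enough in terms of $\varepsilon,h,r,\chi$.

### 3.3 Examples

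The following table gives the two optimal errors in the local model around a fixed $\xi$, for fixed $\varepsilon>0$.

| Index | Relative position of the middle level | Minimax error for $\xi$ | Minimax factor for $\bar G$ at $n^{-r}$ |
|---|---|---|---|
| $\xi>0$ | tends to $0$ | $\varepsilon\xi/\ln n$ | $e^{\varepsilon r}$ |
| $\xi=0$ | tends to $1/2$ | $8\varepsilon/\ln^2n$ | $e^{\varepsilon(2r-1)^2}$ |
| $\xi<0$ | tends to $1$ | $-\varepsilon\xi/\ln n$ | $\infty$ |

Condition (H) holds, for suitable $A$ and $\beta$, for the generalized Pareto, extreme value, Burr, reversed Burr and logistic laws. It fails for the normal law, to which only Theorem 1 applies.

The class (7) also covers discretization. The geometric law with ratio $e^{-\varepsilon}$ belongs to $\mathcal T_\varepsilon(F)$ for an exponential $F$. The St Petersburg law belongs to $\mathcal T_{\ln2}(F)$ for a Pareto $F$ with $\xi=1$. Neither lies in a domain of attraction, but the upper bounds apply to both.

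## 4 Proofs of the main results

### 4.1 Preliminary results

Write $X_i=Q_G(E_i)$, where the $E_i$ are independent standard exponential variables. Then $Y(t)=Q_G(E(t))$, with $E(t)=E_{n-\lceil ne^{-t}\rceil+1,n}$. The intervals of Section 2 satisfy
$$e^{-\beta s_m}=\sqrt{e^{T_m}/n}=\tau_m,\qquad \max_{m\le\bar m}m\tau_m\le Me^{-\sqrt M/4}\to0,\qquad s_{\bar m}\to\infty. \tag{8}$$

**Lemma 3.** For fixed $q\ge1$ and $n$ large, the event
$$\Omega_q=\Big\{\sup_{0\le t\le T_m}|E(t)-t|\le qm\tau_m\ \text{ for all }m\le\bar m\Big\}$$
has probability at least $1-18/q^2$.

Since $q$ is arbitrary, it suffices to prove each upper bound deterministically on $\Omega_q$, for $n$ large. Constants may depend on $q,A,\beta,K$ and on the number $N$ below.

**Lemma 4.** Fix $N\ge1$. Let $|\xi|,\varepsilon\le K$, $F\in\mathcal A(\xi)$ and $G\in\mathcal T_\varepsilon(F)$. There are constants $C$ and $n_0$ such that the following holds on $\Omega_q$, for $n\ge n_0$ and all $m\le\bar m$. Some GP function $Q$ with index $\xi$ satisfies (5) on $[s_m,T_m]$ with
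$$\gamma=\gamma_m=\varepsilon+Cm\tau_m .$$
The same inequalities hold for $Q_F$ and $Q_G$ in place of $Y$, on $[s_m,s_m+NL_m]$. If $F$ satisfies (H) with another exponent $\beta'>0$, these statements hold with $\gamma_m=\varepsilon+o(1)$, uniformly in $m$.

**Lemma 5.** Suppose that (5) holds on $[s_m,T_m]$, with $|\xi|\le K$ and $\gamma\le\min(K+1,\sqrt m/2)$.

i) We have $|\hat\xi_m-\xi|\le C\gamma$.

ii) As $m\to\infty$, uniformly in the other quantities, $\hat\xi_m=\xi_m^*$ eventually and
$$|\hat\xi_m-\xi|\le(1+o(1))\,\gamma/V(\xi,L_m).$$

iii) If $m\to\infty$ and $\xi L_m\to h\in[-\infty,+\infty]$, then $\lambda_m\to\lambda(h)$. If $h=+\infty$, then also $\xi\lambda_mL_m\to\infty$.

All the minimax lower bounds use one construction. Given $\xi$, let $F_0$ be the law with $Q_{F_0}=\psi_\xi$, and put $x_t=\psi_\xi(t)$. Take $0\le s\le T$, a real number $\delta$ and a function $g$ such that
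$$g'+\xi g=\delta,\qquad \zeta:=\sup_{[s,T]}|g|\le1/2 .$$
Let $F_g$ coincide with $F_0$ up to $x_s$, and let its excess over $x_s$ be generalized Pareto with index $\xi+\delta$ and scale $e^{\xi s}(1+g(s))$. Let $G_g$ coincide with $F_0$ up to $x_T$, and let its excess over $x_T$ have the same law as that of $F_g$.

**Lemma 6.** Put $B(t)=\int_s^tg/(1+g)$. As long as $1+g>0$ on $[s,t]$,
$$\bar F_g(x_t)=e^{-t+B(t)},\qquad \frac{dF_g}{dF_0}(x_t)=\frac{e^{B(t)}}{1+g(t)}. \tag{9}$$
Otherwise $\bar F_g(x_t)=0$. Moreover:

i) $F_g\in\mathcal A(\xi+\delta)$ if $s=0$, or if $|\delta|/\beta+2\zeta\le Ae^{-\beta s}$.

ii) $G_g\in\mathcal S_\varepsilon(F_g)$ if
$$\operatorname*{osc}_{t\in[s,T]}\int_s^tg+4\zeta+2\int_s^Tg^2\le\varepsilon,$$
where $\operatorname{osc}$ denotes supremum minus infimum.

iii) If $g$ is constant, or if $|\xi|,|\xi+\delta|\le1/4$, the Hellinger distance satisfies $H^2(G_g,F_0)\le Ce^{-T}(\delta^2+\zeta^2)$.

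Suppose now that $\xi$ and $\omega$ are bounded, that $\ell=T-s\to\infty$, and that $\xi\ell\to h\in[-\infty,+\infty]$. The least favourable choice of $g$ is
$$g_\omega(t)=\begin{cases}\dfrac{\omega}{V(\xi,\ell)}\,\psi_{-\xi}\big(t-s-\ell\lambda(\xi\ell)\big)&\text{if }h\text{ is finite},\\[2mm] \omega/\ell&\text{if }h\text{ is infinite}.\end{cases} \tag{10}$$
The corresponding values of $\delta$ are $\omega/V(\xi,\ell)$ and $\xi\omega/\ell$. By Lemma 1, in both cases and for every fixed $N$,
$$|\delta|\sim\frac{|\omega|}{V(\xi,\ell)},\qquad \operatorname*{osc}_{t\in[s,T]}\int_s^tg_\omega=|\omega|,\qquad \sup_{[s,s+N\ell]}|g_\omega|=O(|\omega|/\ell). \tag{11}$$
Thus the left side in Lemma 6 ii) equals $|\omega|(1+O(1/\ell))$.

We shall use the two-point argument in the following form. If two events cover the sample space and $\|\mathrm P_1-\mathrm P_2\|_{TV}\le\alpha$, then the first has $\mathrm P_1$-probability at least $(1-\alpha)/2$, or the second has $\mathrm P_2$-probability at least $(1-\alpha)/2$. Recall also that
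$$\|G^{\otimes n}-F_0^{\otimes n}\|_{TV}\le\min\{n\|G-F_0\|_{TV},\ \sqrt n\,H(G,F_0)\}.$$

### 4.2 Proof of Theorem 1

Let $d_j=Q_F(j+1)-Q_F(j)$. By (1), $d_{j+1}/d_j\to e^\xi$, so $\ln d_j=\xi j+o(j)$. For $t'\ge t+2$, the difference $Q_F(t')-Q_F(t)$ is at least the largest $d_j$ with $[j,j+1]\subset[t,t']$. It is at most the sum of the $d_j$ with $[j,j+1]$ meeting $[t,t']$. Hence
$$\ln\big(Q_F(t')-Q_F(t)\big)=\max(\xi t,\xi t')+o(t'),\qquad t\to\infty,\ t'\ge t+2. \tag{12}$$

Fix $0<\eta<1/40$. The assumption on $G$ gives $Q_F((1-\eta)t)\le Q_G(t)\le Q_F((1+\eta)t)$ for large $t$. Therefore, on $\Omega_q$ and for $n$ large,
$$Q_F((1-2\eta)t)\le Y(t)\le Q_F((1+2\eta)t),\qquad s_{\bar m}\le t\le T_{\bar m}.$$
For $\lfloor M/2\rfloor\le m\le\bar m$, we have $L_m/2\ge(\ln n)/5$. With $t=s_m+L_m/2$, relation (12) gives, uniformly in these $m$,
$$\frac{L_m}2\tilde\xi_m=\max(\xi T_m,\xi t)-\max(\xi t,\xi s_m)+O(\eta\ln n)=\frac{L_m}2\xi+O(\eta\ln n).$$
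As $\eta$ is arbitrary and $|\hat\xi_m-\tilde\xi_m|\le m^{-1/2}$, we obtain $\hat\xi_m\to\xi$ uniformly in this range. Finally, with $m'=\max(\hat m,\lfloor M/2\rfloor)$, rule (6) yields
$$|\hat\xi-\hat\xi_{m'}|\le\sum_{l<\lfloor M/2\rfloor}\tau_le^{\sqrt l}\le e^{-M/2+\sqrt M}\to0. \qquad\spadesuit$$

### 4.3 Proof of Theorem 2

**i)** Put $m_0=\ln(\varepsilon/\rho_n)$. Then $L=(2+1/\beta)m_0$, $m_0\to\infty$ and $m_0\le M+O(1)$. Let
$$m_1=\lfloor m_0-\sqrt{m_0}/2\rfloor,\qquad m_2=\lfloor m_0-2\sqrt{m_0}\rfloor .$$
For $n$ large, $m_1\le\bar m$. On $\Omega_q$, Lemmas 4 and 5 i) give, for $m_1\le l<\bar m$,
$$|\hat\xi_{l+1}-\hat\xi_l|\le C(\varepsilon+l\tau_l)\le C\tau_l\big(e^{1+\sqrt{m_0}/2}+l\big)\le\tau_le^{\sqrt l}.$$
Hence $\hat m\le m_1$. Set $m'=\max(\hat m,m_2)\in[m_2,m_1]$. By (6) and (4),
$$|\hat\xi-\hat\xi_{m'}|\le\sum_{l<m_2}\tau_le^{\sqrt l}\le\varepsilon e^{-\sqrt{m_0}}=o(\varepsilon/L^2)=o(\Delta_n(\xi)).$$
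Moreover, $L_{m'}\sim L$ and $\gamma_{m'}\le\varepsilon(1+Cm_0e^{-\sqrt{m_0}/2})\sim\varepsilon$. Lemma 5 ii) and (4) give $|\hat\xi_{m'}-\xi|\le(1+o(1))\Delta_n(\xi)$, which proves i).

If $\varepsilon$ is fixed and (H) holds with another exponent, then $\gamma_m\sim\varepsilon$ uniformly in $m$, and the same steps apply.

**ii)** Passing to subsequences, assume that $\xi_nL\to h\in[-\infty,+\infty]$. Use the construction around $\xi_n$, with
$$s=\max\{0,\beta^{-1}\ln(1/\varepsilon)\},\qquad T=s+L,\qquad g=g_\omega,\qquad\omega=\pm(1-\eta/2)\varepsilon .$$
By (11), $|\delta|+\zeta=O(\varepsilon/L)$, whereas $e^{-\beta s}=\min(1,\varepsilon)$. Parts i) and ii) of Lemma 6 show that both triples $(\xi_n+\delta,F_g,G_g)$ belong to $\mathcal N_n(\xi_n)$ for $n$ large.

Part iii) of that lemma applies, since either $g$ is constant or $\xi_n\to0$. As $e^T\ge n\varepsilon^2$, we get $nH^2(G_g,F_0)=O(L^{-2})$. The total variation distance between the two sample laws thus tends to zero. The two indices differ by $(2-\eta+o(1))\Delta_n(\xi_n)$, and $\Delta_n(\xi_n+\delta)\sim\Delta_n(\xi_n)$ by (4). The two error events therefore cover the sample space, and ii) follows.

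**iii)** On $\Omega_q$, Lemmas 4 and 5 i) now give $|\hat\xi_l-\xi|\le Cl\tau_l$ for all $l\le\bar m$. The inequality in (6) then holds for all $l$ above a constant. So $\hat m$ is bounded and $|\hat\xi-\xi|\le C\rho_n$.

For the lower bound, choose $\xi\neq0$ in the interval. Take $s=T=M/\beta$, $\delta=\pm c\rho_n$ and $g\equiv\delta/\xi$. Then $G_g=F_g$. For small $c>0$, Lemma 6 gives $F_g\in\mathcal A(\xi+\delta)$ and $nH^2(F_g,F_0)\le Cc^2$. For $c$ small enough, the two-point argument gives an error of at least $c\rho_n$ with probability at least $1/4$. $\spadesuit$

### 4.4 Proofs of Propositions 1 and 2

**Proof of Proposition 1** − Put $a_n=(\ell_n-\ln(k_n/j_n))/2$, $s=\max\{0,\ln(n/k_n)-a_n\}$ and $T=s+\ell_n$. Use (10) around $\xi_0$, with $\omega=\pm(1-\eta/2)\varepsilon$.

Modify $F_g$ below $x_s$ by extending to $(0,s)$ the GP function that represents $Q_{F_g}$ on $(s,\infty)$. Make the same modification to $G_g$. The density ratio remains $1$ below $x_s$ and is unchanged above. The new $F_g$ is generalized Pareto, so both triples belong to the local model.

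For either sign of $\omega$, $Q_{G_g}=\psi_{\xi_0}$ on $[s,T]$. The order statistics used by the estimator are therefore identical under the two models when $s\le E_{n-k_n+1,n}$ and $E_{n-j_n+1,n}\le T$. The second condition fails with probability at most $ne^{-T}/j_n\le e^{-a_n}$. The first is trivial if $s=0$. Otherwise the number of $E_i$ above $s$ is binomial with mean $k_ne^{a_n}$, and the condition holds with probability tending to one by Chebyshev's inequality. The two-point argument concludes. $\spadesuit$

**Proof of Proposition 2** − Choose $\xi_0\in I$ and $a_1>1$ with $\xi_0/a_1\in I$. Consider the complete metric space
$$\Theta=[1,a_1]\times\{b\in L^1(\mathbb R_+,e^{-t}dt):|b|\le\varepsilon/2\}.$$
For $(a,b)\in\Theta$, let $F$ and $G$ be the images under $\psi_{\xi_0}$ of the laws with densities proportional to $e^{-at}$ and $e^{-at+b(t)}$. Then $F$ is generalized Pareto with index $\xi=\xi_0/a$, and $G\in\mathcal S_\varepsilon(F)$.

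The map $(a,b)\mapsto G$ is continuous in total variation. By Fatou's lemma, the probability $p_n(a,b)$ in the statement is lower semicontinuous. Hence the sets
$$O_N=\bigcup_{n\ge N}\{p_n>1/2-1/N\}$$
are open. By Baire's theorem, it is enough to show that they are dense.

The points with $1<a<a_1$, $\sup|b|<\varepsilon/2$ and $b$ compactly supported are dense in $\Theta$. Given such a point, put
$$T=\frac{\ln n+\sqrt{\ln n}}a,\qquad a_\pm=a\pm\frac\varepsilon{2T},\qquad b_\pm(t)=b(t)\pm\frac{\varepsilon\min(t,T)}{2T}.$$
The points $(a_\pm,b_\pm)$ eventually belong to $\Theta$, and they converge to $(a,b)$. Their unnormalized densities agree on $[0,T]$ and have mass $O(e^{-aT})=o(1/n)$ beyond $T$. Their indices are $\xi\{1\mp(1+o(1))\varepsilon/(2\ln n)\}$. Since $c<1/2$, the two-point argument puts one of them in $O_N$ for all large $n$. $\spadesuit$

### 4.5 Proof of Theorem 3

By (4), we may take $L=\ln n$ in this proof. Throughout the local model, $\xi L\to h$.

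**i)** We argue along an arbitrary sequence of models and of sample points in $\Omega_q$. Take $m=\bar m$, and let $Q$ be given by Lemma 4 with $N=2r$. Denote the levels $s_m,t_m,T_m$ by $z_0,z_1,z_2$, and put $u=z_1-z_0\to\infty$. Then
$$\hat Q(z_i)=Y(z_i)=Q(z_i'),\qquad |z_i'-z_i|\le\varepsilon/2+o(1).$$
By Lemma 5, $(z_0,z_1,z_2)/L\to(0,\lambda(h),1)$ and $\delta:=\xi_m^*-\xi=O(1/V(\xi,L))$.

Write $\hat Q'=\hat\sigma\circ\hat Q$, where $\hat\sigma$ is affine with slope $\xi_m^*$. The range of $\hat Q$ is $\{\hat\sigma>0\}$. Define
$$g(t)=\frac{\hat\sigma(Q(t))}{Q'(t)}-1,\qquad B(t)=t-\hat Q^{-1}(Q(t))\quad\text{where }1+g(t)>0.$$
Then $g'+\xi g=\delta$, $B'=g/(1+g)$ and $B(z_i')=z_i'-z_i$. The mean value theorem gives $z\in(z_0',z_1')$ with $g(z)=O(1/u)$. Solving the equation for $g$,
$$g(t)=g(z)e^{-\xi(t-z)}+\delta\,\psi_{-\xi}(t-z). \tag{13}$$
We claim that
$$|B(t)|\le\frac\varepsilon2\big(2\Phi(h,r)-1\big)+o(1)\qquad\text{whenever }t=rL+O(1). \tag{14}$$

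*If $h$ is finite*, then $u\asymp L$ and $\delta=O(L^{-2})$. By (13), $g=O(1/L)$ on $[0,2rL]$. Every subsequence therefore has a further subsequence along which $B(Ly)$ converges, uniformly on $[0,2r]$, to a function $P(y)$ whose second derivative is a multiple of $e^{-hy}$. Moreover, $|P|\le\varepsilon/2$ at $0$, $\lambda(h)$ and $1$.

Such functions form a vector space whose nonzero elements have at most two zeros. This space contains
$$P^*(y)=2D_h(y-\lambda(h))/v(h)-1,$$
which takes the values $1,-1,1$ at $0,\lambda(h),1$. For $c>\varepsilon/2$, each of the functions $cP^*\pm P$ has two zeros in $(0,1)$ and is positive at $1$. It is thus positive at $r$. Hence $|P(r)|\le\varepsilon P^*(r)/2$, which gives (14).

*If $h=+\infty$*, then $\delta/\xi=O(1/L)$ and $\xi u\to\infty$. On $[z,2rL]$, formula (13) gives
$$g=O(1/u),\qquad \int|g-\delta/\xi|=O\big(1/(\xi u)\big),\qquad\int g^2=O(1/u).$$
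So $B$ is affine on this interval, up to a uniform $o(1)$. It is bounded in absolute value by $\varepsilon/2+o(1)$ at $z_1'=o(L)$ and at $z_2'\sim L$. Linear extrapolation gives the bound $(2r-1)\varepsilon/2+o(1)$, which is (14).

Since $\hat Q(t-B(t))=Q(t)$ and $\hat Q$ is increasing, (14) shows that $\hat x=Q(rL+y_n)$ with $|y_n|\le\varepsilon\Phi(h,r)-\varepsilon/2+o(1)$. By Lemma 4, for $n$ large,
$$Q_G(rL-\chi)<\hat x<Q_G(rL+\chi),$$
and likewise for $Q_F$. As $x\ge Q_G(t)$ is equivalent to $\bar G(x)\le e^{-t}$, this proves i).

**ii)** Use the construction around $\xi=\xi_n$, with $s=0$ and $T=L+\sqrt L$. Thus $ne^{-T}\to0$.

*If $h>-\infty$*, choose $\eta>0$ with $(1-\eta)\varepsilon\Phi(h,r)>\chi$. Take $g=g_\omega$ with $\omega=\pm(1-\eta)\varepsilon$. A primitive of $g$ is
$$J(t)=\frac{\omega D_\xi(t-T\lambda(\xi T))}{V(\xi,T)}\quad(h\text{ finite}),\qquad J(t)=\frac{\omega t}T\quad(h=+\infty).$$
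It lies between $0$ and $\omega$ on $[0,T]$, and $J(rL)\to\omega\Phi(h,r)$.

Fix $a\ge0$. Let $\tilde F$ be the measure equal to $F_g$ up to $x_a$, and to $e^{J(0)}F_g$ above $x_a$. Let $\tilde G$ equal $F_0$ up to $x_T$, and $\tilde F$ above $x_T$. Normalize these measures to obtain $F$ and $G$. By (9) and (11), uniformly in $0<t\le rT$,
$$\ln\frac{d\tilde F}{dF_0}(x_t)=J(t)\mathbf 1\{t>a\}+o(1),\qquad \tilde F\big((x_t,\infty)\big)=e^{-t+J(t)+o(1)}\ \text{ if }t\ge a .$$
Hence $\ln(d\tilde F/d\tilde G)$ lies between $0$ and $\omega$ up to $o(1)$, so $G\in\mathcal S_\varepsilon(F)$. Also $\|G-F_0\|_{TV}=O(e^{-T})$, and
$$n^r\bar G(x_{rL})\to e^{\omega\Phi(h,r)},\qquad n^r\bar F(x_{rL})\to\frac{e^{\omega\Phi(h,r)}}{1+(e^{J(0)}-1)e^{-a}} . \tag{15}$$

First take $a=0$. Then $F=F_g$ is generalized Pareto, and both triples belong to $\mathcal N_n(\xi_n)$. If $\check x_n\le x_{rL}$, then $\mathcal E_G(\check x_n)>\chi$ in the model with $\omega>0$. Otherwise this holds in the model with $\omega<0$. The two-point argument gives the result for $\mathcal E_G$. It also gives the result for $\mathcal E_F$ when $h=+\infty$, since $J(0)=0$ in that case.

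For $\mathcal E_F$ and finite $h$, choose $a$ so large that the second limit in (15) exceeds $e^\chi$ for $\omega>0$ and is below $e^{-\chi}$ for $\omega<0$. For $n$ large, $Q_F$ is a GP function on $[a+\varepsilon,\infty)$. Thus (H) holds when $A\ge a+\varepsilon$, and the same argument applies.

*If $h=-\infty$*, take $g(t)=-c|\xi|e^{|\xi|(t-T)}$, for which $\delta=0$. The left side in Lemma 6 ii) is $O(c)$. For a small fixed $c>0$, both $(\xi,F_g,G_g)$ and $(\xi,F_0,F_0)$ therefore belong to $\mathcal N_n(\xi_n)$. Moreover, $\|G_g-F_0\|_{TV}\le e^{-T}$.

Let $t=rL-\chi-1$. Then $n^r\bar F_0(x_t)=e^{\chi+1}$. On the other hand, $|\xi|(t-T)\to\infty$, so Lemma 6 gives
$$n^r\bar F_g(x_t)\le\exp\Big(\chi+1+\int_0^tg\Big)\to0 .$$
The same limit holds for $\bar G_g\le e^\varepsilon\bar F_g$. The two-point argument, applied to $\{\check x_n\le x_t\}$ and its complement, completes the proof. $\spadesuit$

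## APPENDIX

**Proof of Lemma 1** − The function $D_h$ is strictly convex and vanishes only at its minimum $0$. The equation $D_h(-\lambda)=D_h(1-\lambda)$ therefore has a root in $(0,1)$. For $h\ne0$, it reads $e^{h\lambda}(1-e^{-h})=h$. This gives the stated values of $\lambda(h)$ and $v(h)$, and the case $h=0$ is immediate.

The symmetries follow from $D_{-h}(t)=D_h(-t)$, and the limits from $\kappa(h)\sim h$. Thus $(1+|h|)v(h)$ extends to a positive continuous function on $[-\infty,+\infty]$, which gives (4). $\spadesuit$

**Proof of Lemma 2** − Put $R(\theta,u,w)=\ln\psi_\theta(w)-\ln\psi_{-\theta}(u)$. Differentiation gives
$$\partial_\theta R=\frac{D_\theta(w)}{\psi_{-\theta}(w)}+\frac{D_\theta(-u)}{\psi_\theta(u)},\qquad\partial_wR=\frac1{\psi_{-\theta}(w)},\qquad\partial_uR=-\frac1{\psi_\theta(u)} .$$
By (5), each of the three values of $Y$ is a value of $Q$ at a level displaced by at most $\gamma/2$. The logarithm of the right side of (3) is thus $R(\xi,u_0,w_0)$, where $|u_0-u|\le\gamma$ and $|w_0-w|\le\gamma$.

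Let $(u_y,w_y)$, $0\le y\le1$, move linearly from $(u_0,w_0)$ to $(u,w)$. Define $\theta_y$ by $R(\theta_y,u_y,w_y)=R(\xi,u_0,w_0)$. Then $\theta_0=\xi$ and $\theta_1=\hat\xi(s,t,T)$. The implicit function theorem gives
$$\Big|\frac{d\theta_y}{dy}\Big|\le\frac\gamma{W(\theta_y,u_y,w_y)}. \tag{16}$$
Now $W(\theta,u_y,w_y)$ is a weighted mean of $D_\theta(-u_y)$ and $D_\theta(w_y)$, and $u_y,w_y\ge d$. Hence
$$W(\theta,u_y,w_y)\ge D_{|\theta|}(d)\ge\frac{d^2}{2+|\theta|d},$$
where the last step uses $e^{-x}\ge(2-x)/(2+x)$ for $x\ge0$. Gronwall's inequality yields
$$|\theta_y-\xi|\le(|\xi|+2/d)(e^{\gamma/d}-1)\le b .$$
Integrating (16) then gives the second bound. $\spadesuit$

**Proof of Lemma 3** − Let $S(t)=\#\{i:E_i>t\}$. The process $e^tS(t)/n$ is a martingale with mean $1$ and variance at most $e^t/n$. Let $0<y\le1$. By Doob's inequality,
$$\sup_{t\le T_m+1}|e^tS(t)/n-1|<y/2$$
outside an event of probability at most $4e\tau_m^2/y^2$.

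When this holds and $t\le T_m$, we have $S(t+y)<ne^{-t}$, so $E(t)\le t+y$. If $t\ge y$, we also have $S(t-y)>ne^{-t}$, so $E(t)>t-y$. The latter inequality is trivial for $t<y$. Take $y=qm\tau_m$, which is at most $1$ for $n$ large by (8), and sum the bounds $4e/(qm)^2$ over $m$. $\spadesuit$

**Proof of Lemma 4** − Letting $x\to-\infty$ in (7) shows that $-\varepsilon\le c\le0$. For $t>\varepsilon$, (7) also gives
$$Q_F(t+c)\le Q_G(t)\le Q_F(t+c+\varepsilon). \tag{17}$$
Let $I=[s_m-K-1,\ s_m+NL_m+K+1]$. For $n$ large, $I\subset[A,\infty)$, and (H) and (8) imply $|Q_F'(t)/(\sigma e^{\xi t})-1|\le C\tau_m$ almost everywhere on $I$.

Let $P$ be the GP function with $P'(t)=\sigma e^{\xi t}$ that agrees with $Q_F$ at an end of $I$ where $P'$ is smallest. Integrating from that end gives $|Q_F(t)-P(t)|\le Cm\tau_mP'(t)$ on $I$. We also have $|P(t\pm y)-P(t)|\ge e^{-K}yP'(t)$ for $0\le y\le1$. Consequently, by (8),
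$$P(t-C'm\tau_m)\le Q_F(t)\le P(t+C'm\tau_m),\qquad t\in I.$$
Put $Q(t)=P(t+c+\varepsilon/2)$. The assertion for $Q_F$ follows from $|c+\varepsilon/2|\le\varepsilon/2$, and that for $Q_G$ from (17). For $Y(t)=Q_G(E(t))$, use (17) and the definition of $\Omega_q$.

With exponent $\beta'$ in (H), the bound $C\tau_m$ on the derivative becomes $C\tau_m^{\beta'/\beta}$. The last assertion follows since $m\tau_m^{\beta'/\beta}\le M\exp\{-\beta'\sqrt M/(4\beta)\}\to0$. $\spadesuit$

**Proof of Lemma 5** − For both $\tilde\xi_m$ and $\xi_m^*$, we have $\min(u,w)\ge L_m/(2\sqrt m)\ge\sqrt m$. Lemma 2 applies, and its first bound gives i).

For ii) and iii), it suffices to consider sequences with $h_m=\xi L_m\to h\in[-\infty,+\infty]$. Applied to the pilot, Lemma 2 gives $\tilde\xi_m-\xi=O(1/m)$ and
$$\tilde h_m:=\tilde\xi_mL_m=h_m+o(1+|h_m|).$$
Hence $\lambda_m\to\lambda(h)$. We now apply Lemma 2 to $\xi_m^*$, with $u=\lambda_mL_m$ and $w=L_m-u$. All limits below are uniform over the set defining the infimum in that lemma.

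*If $h$ is finite*, then $d\asymp L_m$, so $(\theta L_m,u'/L_m,w'/L_m)\to(h,\lambda(h),1-\lambda(h))$. By scaling and Lemma 1,
$$L_m^{-2}W(\theta,u',w')\to W(h,\lambda(h),1-\lambda(h))=v(h).$$

*If $h=+\infty$*, then $u\to\infty$ and $w\sim L_m$. Eventually $\lambda_m\ge\lambda(\tilde h_m)$, so $\xi u\ge h_m\lambda(\tilde h_m)\to\infty$. This completes iii). It also gives $b=o(\xi)$, and therefore
$$\xi\psi_\theta(u')\to\infty,\qquad\xi\psi_{-\theta}(w')\to1,\qquad D_\theta(w')\sim L_m/\xi\sim V(\xi,L_m).$$
Thus $W(\theta,u',w')\ge(1-o(1))V(\xi,L_m)$.

*If $h=-\infty$*, the same bound follows from $W(-\theta,w,u)=W(\theta,u,w)$ and $\lambda(-h)=1-\lambda(h)$.

In every case, $|\xi_m^*-\xi|\le(1+o(1))\gamma/V(\xi,L_m)=O(1/m)$. Hence $|\xi_m^*-\tilde\xi_m|\le m^{-1/2}$ eventually, and ii) follows. $\spadesuit$

**Proof of Lemma 6** − The reciprocal hazard rate of a generalized Pareto law is affine, with slope equal to the index. For $F_0$, it equals $e^{\xi t}$ at $x_t$. The equation for $g$ gives
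$$\frac d{dt}\big[e^{\xi t}(1+g(t))\big]=(\xi+\delta)\frac{dx_t}{dt}.$$
So the reciprocal hazard rate of $F_g$ at $x_t$, $t>s$, is $e^{\xi t}(1+g(t))$, and the support ends where this quantity vanishes. Integration gives (9).

i) Put $\sigma=(1+g(s))e^{-\delta s}$. The function $\ln(Q_{F_g}'(t)/\sigma)-(\xi+\delta)t$ vanishes for $t>s$. For $t<s$, it equals $\delta(s-t)-\ln(1+g(s))$, whose absolute value is at most $(|\delta|/\beta+2\zeta)e^{\beta(s-t)}$.

ii) The laws $F_g$ and $G_g$ are equivalent. The function $\ln(dF_g/dG_g)$ equals $B(s)=0$ below $x_s$, $B(t)-\ln(1+g(t))$ at $x_t$ for $s<t<T$, and $B(T)$ above $x_T$. On $[s,T]$, we have $|\ln(1+g)|\le2\zeta$ and $0\le g-B'\le2g^2$. The oscillation of $\ln(dF_g/dG_g)$ is thus at most $\varepsilon$, which is (2).

iii) The squared distance is $e^{-T}$ times that between the two conditional laws above $x_T$. If $g$ is constant, the substitution $x=x_{T+z}$ turns these into exponential laws with means $1$ and $1+g$. Their squared distance is $O(g^2)$.

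Otherwise, after an affine change of variable, they are generalized Pareto laws with (index, scale) equal to $(\xi,1)$ and $(\xi+\delta,1+g(T))$. On $[-1/4,1/4]\times[1/2,3/2]$, the square root of the density is continuously differentiable in $(\theta,\sigma)$ at each $x>0$. The diagonal entries of the Fisher information are $2/\{(1+\theta)(1+2\theta)\}$ and $1/\{\sigma^2(1+2\theta)\}$ (Smith [20]), so the information is bounded on this rectangle. Integration along the segment joining the two parameters, followed by the Cauchy–Schwarz inequality, gives the result. $\spadesuit$
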